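\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Approximation up to an invisible error]{The number of neurons needed for approximation up to an invisible error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many neurons are needed to approximate a bounded measurable function on the hypercube so that no neural network of width $d$ with $r$ hidden layers has correlation more than $\varepsilon$ with the error. For $d\geq 2$, $r\geq 1$ and small $\varepsilon$, the answer is $dr/\varepsilon^2$ up to absolute constants. The lower bound holds for an explicit function and for piecewise affine networks with \emph{arbitrary} architecture and weights.
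\end{abstract}

\maketitle

A regularity lemma replaces a complicated object by a simple one that a given class of observers cannot distinguish from it. Thom \cite{thom} proved such a lemma in which both the observers and the simple object are neural networks, with a bound that is independent of the dimension and exponential in $1/\varepsilon^2$. The general regularity lemma of Trevisan, Tulsiani and Vadhan \cite{ttv} does better: it suffices to run about $1/\varepsilon^2$ observers side by side. Less is known in the other direction. For Boolean circuits, the approximation cannot always be much smaller than the observers \cite[Remark 1.6]{ttv}, although this changes if the size of the observers may depend on the function \cite{dt}. Chen, Chung and Liao \cite{ccl} showed, under a mild restriction, that the factor $1/\varepsilon^2$ is necessary when observers are used as black boxes. This does not bound the size of a network, which may share its neurons between many observers or not imitate any of them. We show that such savings amount to a constant factor at most.

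\vspace{0.2cm}

We use the notation of \cite{thom}. Let $\mu$ be the uniform probability measure on $W_n:=[-1,1]^n$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(W_n,\mu)$ and a dot for that of $\R^n$. Fix $q\geq1$ and put $\beta(z):=\max\{-1,\min\{z,1\}\}$. A function $x\mapsto\beta(\xi\cdot x+c)$ with $\xi\in[-q,q]^n$ and $c\in\R$ is \emph{rectified affine}. An affine neural network of type $(d_1,\dots,d_r)$ is a composition
$$W_n\to W_{d_1}\to\cdots\to W_{d_r}\to W_1$$
of maps with rectified affine coordinates. If all $d_i\leq d$, the resulting function is \emph{$(d|r)$-representable}; this property persists when $d$ or $r$ is increased. We set
$$\sigma_{(d|r)}(f,g):=\sup\{|\langle h,f-g\rangle| : h\mbox{ is $(d|r)$-representable}\}.$$
Thom's theorem provides, for each measurable $f\colon W_n\to[-1,1]$, a $(2^md|r+m)$-representable $g$ with $\sigma_{(d|r)}(f,g)\leq\varepsilon$, where $m=\lceil1/\varepsilon^2\rceil$.

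Our main result, Theorem \ref{main}, says that for suitable integers $n$ and $L$ the function
$$f=\sign S_L,\qquad S_L(x):=\sum_{i=1}^n\cos(\pi Lx_i),$$
forces any $g$ with $\sigma_{(d|r)}(f,g)\leq\varepsilon$ to have $\Omega(dr/\varepsilon^2)$ neurons. An affine neural network needs $\Omega(d/\varepsilon^2)$ of them in its first layer, and a network with $O(dr/\varepsilon^2)$ neurons needs $\Omega(r)$ layers. All implied constants are absolute. These bounds match the following lemma, which is the result of \cite{ttv} in the present setting. We include a proof for completeness.

\begin{lemma}\label{upper}
Let $f\colon W_n\to[-1,1]$ be measurable, $0<\varepsilon\leq1$ and $m=\lfloor1/\varepsilon^2\rfloor$. There are $(d|r)$-representable functions $h_1,\dots,h_m$ such that $g=\beta(\varepsilon h_1+\dots+\varepsilon h_m)$ satisfies $\sigma_{(d|r)}(f,g)\leq\varepsilon$. In particular, $g$ is $(md|r+1)$-representable, using at most $m(dr+1)+1$ neurons.
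\end{lemma}

\begin{proof}
Put $\Phi(z)=\int_0^z\beta(t)\,dt$ and $\mathcal E(u)=\int(\Phi(u)-fu)\,d\mu$. Then $\mathcal E(0)=0$, and $\mathcal E\geq-1/2$ since $\min_z(\Phi(z)-az)=-a^2/2$ for $|a|\leq1$. The $(d|r)$-representable functions are closed under negation. Hence, if $\sigma_{(d|r)}(f,\beta(u))>\varepsilon$, one of them satisfies $\langle h,f-\beta(u)\rangle>\varepsilon$. As $\beta$ is $1$-Lipschitz,
$$\mathcal E(u+\varepsilon h)\leq\mathcal E(u)-\varepsilon\langle h,f-\beta(u)\rangle+\varepsilon^2/2<\mathcal E(u)-\varepsilon^2/2.$$
Starting from $u=0$, at most $m$ such steps are possible. We take any remaining $h_i$ to be zero.
\end{proof}

In the lower bound we allow a much larger class of approximations. A \emph{network of size $N$} is a sequence of functions $z_1,\dots,z_N\colon W_n\to\R$, called neurons, of the form $z_j=\rho_j(u_j)$. Here $u_j$ is an affine function of $x,z_1,\dots,z_{j-1}$ with arbitrary real coefficients, and $\rho_j\colon\R\to\R$ is piecewise affine with at most two breakpoints, and possibly discontinuous. This includes $\beta$, the ReLU and threshold gates. The network \emph{computes} $z_N$. It has \emph{depth $R$} if its neurons are divided into $R$ layers so that each $u_j$ involves only $x$ and neurons of earlier layers.

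We say that $g\colon W_n\to[-1,1]$ has an \emph{$(N,k)$-bottleneck} if $g=\Gamma(u_1,\dots,u_k)$, where $\Gamma\colon\R^k\to[-1,1]$ is any Borel function and $u_1,\dots,u_k$ are affine functions of $x$ and of the neurons of a network of size $N\geq0$. If $g$ is computed by a network of size $N$, it has an $(N,1)$-bottleneck. An affine neural network of type $(d_1,d_2,\dots)$ has a $(d_1+\dots+d_{j-1},d_j)$-bottleneck for every $j$.

A \emph{cell} is a nonempty bounded set of the form
$$K=\{y\in\R^n : s_j(y)>0\mbox{ for }1\leq j\leq\nu\},\qquad s_j(y)=c_j-a_j\cdot y,\quad a_j\neq0.$$
The list of inequalities, which may be redundant, is part of the data. A \emph{partition} of a cube is a finite family of disjoint cells in the cube that cover it up to a null set. The next lemma is the usual count of linear regions, compare \cite{raghu}.

\begin{lemma}\label{cells}
For every network of size $N$ and depth $R$ there is a partition $\mathcal P$ of $W_n$ such that all neurons are affine on each cell, each cell has at most $2N+2n$ inequalities, and
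$$\log|\mathcal P|\leq\min\left\{N\log3,\ nR\Big(1+\log\Big(1+\frac{2N}{nR}\Big)\Big)\right\}.$$
\end{lemma}

\begin{proof}
Start with the open cube and add one layer at a time. On each cell constructed so far, the arguments $u_j$ of the $N_i$ neurons of the next layer are affine. We cut the cell along the hyperplanes on which a non-constant $u_j$ equals a breakpoint of $\rho_j$. The number of pieces is at most $3^{N_i}$. By the standard bound for an arrangement of $2N_i$ hyperplanes, it is also at most
$$\sum_{j\leq n}\binom{2N_i}{j}\leq\binom{2N_i+n}{n}\leq\big(e(1+2N_i/n)\big)^n.$$
Now multiply over the layers and use the concavity of the logarithm.
\end{proof}

\vspace{0.2cm}

Our main task is to bound the correlation of $S_L$ with a function that is constant on the cells of a partition. The bound has to be useful when $L$ is fixed and $n$ is large, since this is the case of a fixed observer and small $\varepsilon$. We will approximate $S_L$ by the divergence of a vector field that is tangent to the boundary of every cell. Such a divergence has mean zero on each cell.

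It is convenient to rescale. For an integer $L\geq2$, let $\omega:=\pi L$, let $\mathbb P$ and $\E$ refer to the uniform distribution on $[-\omega,\omega]^n$, and put $S(y):=\sum_i\cos y_i$. On a cell $K$, we define the smooth functions
$$b_j:=\frac{a_j}{s_j},\qquad H:=\sum_{j=1}^\nu b_jb_j^{\mathsf T},\qquad M:=(I+H)^{-1},\qquad T:=\tr(I-M).$$
The matrix $H$ is the Hessian of the logarithmic barrier of $K$, familiar from interior point methods and the Dikin walk \cite{kn}. One may think of $T(y)\in[0,n]$ as the number of directions in which the boundary of $K$ is within unit distance of $y$. Given a partition, these functions are defined almost everywhere on the cube.

\begin{lemma}\label{field}
If $g\colon[-\omega,\omega]^n\to[-1,1]$ is constant on each cell of a partition, then
$$(\E\,gS)^2\leq200\,\E T.$$
\end{lemma}

\begin{proof}
Put $v=(\sin y_i)_{i}$ and $C=\diag(\cos y_i)$, so that $\nabla S=-v$ and the Jacobian of $v$ is $Dv=C$. On each cell we set
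$$V=Mv,\qquad Z=\dv V,\qquad w=(I-M)v,\qquad Q=v\cdot w,$$
and
$$\tau_j=b_j\cdot Mb_j,\qquad\alpha_j=b_j\cdot Mv,\qquad G=\sum_j\alpha_jb_jb_j^{\mathsf T}.$$

We begin with pointwise estimates. We have $0<M\leq I$, $MH=I-M$ and $b_jb_j^{\mathsf T}\leq M^{-1}$. Hence $|w|^2\leq Q\leq n$, $|Mb_j|^2\leq\tau_j\leq1$ and $\sum_j\tau_j^2\leq\sum_j\tau_j=T$. Moreover, every vector $\xi$ satisfies
\begin{equation}\label{bessel}
\sum_j(b_j\cdot M\xi)^2=\xi\cdot M(I-M)\xi\leq\min\{\xi\cdot M\xi,\ \xi\cdot(I-M)\xi\}\leq|\xi|^2.
\end{equation}
Taking $\xi=v$ and $\xi=b_i$ gives $\sum_j\alpha_j^2\leq Q$ and $\sum_j(b_j\cdot Mb_i)^2\leq1$. It follows that
\begin{align}
|\tr(MCMG)|&=\Big|\sum_j\alpha_j\,(Mb_j)\cdot C(Mb_j)\Big|\leq\sum_j|\alpha_j|\tau_j\leq\sqrt{QT},\label{cross}\\
|\tr(MGMG)|&=\Big|\sum_{i,j}\alpha_i\alpha_j(b_i\cdot Mb_j)^2\Big|\leq\sum_{i,j}\alpha_i^2(b_i\cdot Mb_j)^2\leq Q.\label{square}
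\end{align}
The derivative of $b_j$ in a direction $\eta$ is $(b_j\cdot\eta)b_j$, so that of $M$ is $-2\sum_j(b_j\cdot\eta)Mb_jb_j^{\mathsf T}M$. Thus, for a smooth vector field $\xi$,
\begin{equation}\label{jacobian}
D(M\xi)=M\,D\xi-2\sum_j(b_j\cdot M\xi)\,Mb_jb_j^{\mathsf T}.
\end{equation}
In particular, $DV=M(C-2G)$, and $Z=\tr(MC)-2\sum_j\alpha_j\tau_j$ is bounded.

Call a smooth vector field $U$ on a cell $K$ \emph{tangent} if all the functions $b_j\cdot U$ are bounded. If $U$ is tangent and $\dv U$ is bounded, then
\begin{equation}\label{gauss}
\int_K\dv U=0.
\end{equation}
Indeed, on a facet $\{s_j=t\}$ of the polytope $\{\min_js_j\geq t\}\subset K$ we have $a_j\cdot U=O(t)$, so we can apply the divergence theorem and let $t\to0$. The fields $Mb_i$ are tangent, and so is $M\xi$ for bounded $\xi$, by \eqref{bessel}. We apply \eqref{gauss} to four fields. In each case the pointwise estimates show that the divergence is bounded.

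First, $U=V$ shows that $Z$ has mean zero on each cell. Therefore
\begin{equation}\label{reduce}
(\E\,gS)^2=\big(\E\,g(S-Z)\big)^2\leq\E(S-Z)^2.
\end{equation}

Second, $U=SV$ has divergence $SZ-v\cdot Mv$. Summing over the cells gives
$$\E\,SZ=\E|v|^2-\E Q=n/2-\E Q.$$

Third, let $U=ZV-(DV)V$. This field is tangent because $(DV)V=MCV-2\sum_j\alpha_j^2Mb_j$. The classical identity $\dv U=Z^2-\tr((DV)^2)$ holds, since the second derivatives of $V$ cancel. Using $|\tr(MCMC)|\leq\tr(C^2)$, \eqref{cross} and \eqref{square}, we get
$$|\tr((DV)^2)|\leq\tr(C^2)+4\sqrt{QT}+4Q\leq\tr(C^2)+5Q+4T.$$
Hence $\E Z^2\leq n/2+5\,\E Q+4\,\E T$. As $\E S^2=n/2$, the terms $n/2$ cancel in the expansion of $\E(S-Z)^2$, and
\begin{equation}\label{distance}
\E(S-Z)^2\leq7\,\E Q+4\,\E T.
\end{equation}

It remains to bound $\E Q$, and for this we take $U=MCw$. We have $Dw=(I-M)C+2MG$ and $D(Cw)=-\diag(v_iw_i)+C\,Dw$. So \eqref{jacobian} yields
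\begin{align*}
\dv U={}&-Q+\sum_i(1-M_{ii})v_iw_i+\tr\big(CMC(I-M)\big)\\
&+2\tr(MCMG)-2\sum_j\tau_j\,(b_j\cdot MCw).
\end{align*}
The four terms after $-Q$ are bounded in absolute value by $\sqrt{QT}$, $T$, $2\sqrt{QT}$ and $2\sqrt{QT}$. Here we use, in this order, $\sum_i(1-M_{ii})^2\leq T$, the inequality $0\leq CMC\leq I$, \eqref{cross}, and \eqref{bessel} with $\xi=Cw$. Consequently,
$$\dv U\leq-Q+T+5\sqrt{QT}\leq(27T-Q)/2,$$
and \eqref{gauss} gives $\E Q\leq27\,\E T$. The lemma follows from \eqref{reduce} and \eqref{distance}.
\end{proof}

The function $T$ can be large for two reasons: the cell is thin in many directions, or the point is unusually close to many facets. The first costs volume and the second is unlikely.

\begin{lemma}\label{thin}
If $\mathcal P$ is a partition of $[-\omega,\omega]^n$ whose cells have at most $\nu$ inequalities, then
$$\E T\leq\frac{2\log|\mathcal P|+3n}{\log\omega}+\frac{2\nu}{\sqrt\omega}.$$
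\end{lemma}

\begin{proof}
Fix a cell $K$ and let $\Sigma$ be the covariance matrix of a uniform random point of $K$. Let $k_0$ be the number of eigenvalues of $\Sigma$ that are smaller than $\omega$. Since $\tr\Sigma\leq n\omega^2$ and $\log t\leq t$, we have $\log\det(\Sigma/\omega^2)\leq n-k_0\log\omega$. The Gaussian distribution maximizes entropy for a given covariance, so $2\log\operatorname{vol}(K)\leq\log\det(2\pi e\Sigma)$. Inserting $\operatorname{vol}(K)=(2\omega)^n\,\mathbb P(K)$, we obtain
\begin{equation}\label{volume}
k_0\log\omega\leq-2\log\mathbb P(K)+n\big(1+\log(\pi e/2)\big)\leq-2\log\mathbb P(K)+3n.
\end{equation}

Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors with eigenvalue at least $\omega$. At a given point of $K$, let $F$ be the space of vectors in the range of $\Pi$ that are orthogonal to every $b_j$ with $|\Pi b_j|\geq1$. We compute the trace of $I-M$ in an orthonormal basis adapted to $F$, using $I-M\leq I$ on $F^\perp$ and $I-M\leq H$ on $F$. This gives
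$$T\leq k_0+\sum_j\min\{1,|\Pi b_j|^2\}.$$
Let $X_j$ be $s_j$ divided by its standard deviation on $K$. The variance of $s_j$ is $a_j\cdot\Sigma a_j\geq\omega|\Pi a_j|^2$, so $|\Pi b_j|^2\leq1/(\omega X_j^2)$. As $K$ is convex, the positive random variable $X_j$ has a log-concave density. A log-concave probability density on $\R$ of variance one is bounded by $1$, see \cite[Lemma 5.5]{lv}. Therefore the mean of $\min\{1,|\Pi b_j|^2\}$ on $K$ is at most
$$\int_0^\infty\min\Big\{1,\frac1{\omega t^2}\Big\}\,dt=\frac2{\sqrt\omega}.$$
Now average over the cells, using \eqref{volume} and $-\sum_K\mathbb P(K)\log\mathbb P(K)\leq\log|\mathcal P|$.
\end{proof}

We return to $W_n$. The two lemmas combine to a correlation bound which may be useful elsewhere. Informally, a network learns as much about $S_L$ from $\log L$ neurons as from one coordinate of $x$.

\begin{theorem}\label{correlation}
Let $L\geq2$ be an integer, let $g\colon W_n\to[-1,1]$ have an $(N,k)$-bottleneck, and let $\mathcal P$ be the partition that Lemma \ref{cells} assigns to the underlying network. Then
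$$\frac{\langle g,S_L\rangle^2}{200}\leq k+\frac{2\log|\mathcal P|+3n}{\log L}+\frac{4(N+n)}{\sqrt L}\leq k+\frac{6(N+n)}{\log L}.$$
\end{theorem}

\begin{proof}
Rescale by $y=\omega x$ and write $g=\Gamma(u_1,\dots,u_k)$. On each cell of $\mathcal P$ the $u_i$ are affine. For $t\in\mathbb N$, we cut each cell along the hyperplanes on which a non-constant $u_i$ takes a value in $2^{-t}\mathbb Z$. This defines a partition $\mathcal P_t$, whose cells we describe by the old inequalities together with the new ones. Let $H_t,M_t,T_t$ be the associated functions. The new normals span a space of dimension at most $k$, so the symmetric matrix $M-M_t=M(H_t-H)M_t$ has rank at most $k$. Since $M-M_t\leq I$, we get $T_t\leq T+k$.

Let $g_t$ be the conditional expectation of $g$ with respect to $\mathcal P_t$. Lemma \ref{field} gives $(\E\,g_tS)^2\leq200(k+\E T)$. Up to null sets, $g$ is measurable with respect to the $\sigma$-algebra generated by all the $\mathcal P_t$, so $g_t\to g$ in $L^2$ by martingale convergence. The first inequality now follows from Lemma \ref{thin} with $\nu=2N+2n$, as $\omega\geq L$. For the second, use $2\log|\mathcal P|\leq3N$ and $4\log L\leq3\sqrt L$.
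\end{proof}

\vspace{0.2cm}

Next we show that the observers can detect $S_L$. Each of them treats a block of about $d/2$ coordinates and uses its depth to raise the frequency by iterating the tent map, as in Telgarsky's work \cite{tel}.

\begin{lemma}\label{observer}
Let $d\geq2$, $r\geq1$, $m\geq1$ and let $\ell\geq2$ be even. Put
$$p=\lfloor d/2\rfloor,\qquad J=\lfloor(r-1)/2\rfloor,\qquad n=mp,\qquad L=2^J\ell.$$
Then, for all measurable $f,g\colon W_n\to[-1,1]$ and all $A\geq1$,
$$|\langle f-g,S_L\rangle|\leq20\ell^2\sqrt n\,\Big(2A\sqrt m\,\sigma_{(d|r)}(f,g)+\frac1A\Big).$$
\end{lemma}

\begin{proof}
The map $\theta(y)=2|y|-1$ preserves the uniform measure on $[-1,1]$. Hence the iterates $y_i:=\theta^J(x_i)$ are independent and uniformly distributed. Put $\psi(y)=\cos(\pi\ell y)$. Since $\ell$ is even, $\psi(y_i)=\cos(\pi Lx_i)$. For $t\in[-1,1]$, the function
$$\kappa_t(y):=\max\{y-t,0\}-(1-t)^2/4$$
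has mean zero on $[-1,1]$, and $|\kappa_t|\leq1$ there. We apply Taylor's formula at $-1$, where $\psi'$ vanishes, and subtract the mean. This gives $\psi=\int_{-1}^1\psi''(t)\kappa_t\,dt$. As $\int_{-1}^1|\psi''|\leq20\ell^2$, it suffices to prove for each $t$ that
\begin{equation}\label{ramp}
\Big|\Big\langle f-g,\sum_{i=1}^n\kappa_t(y_i)\Big\rangle\Big|\leq\sqrt n\,\Big(2A\sqrt m\,\sigma_{(d|r)}(f,g)+\frac1A\Big).
\end{equation}

Divide the coordinates into $m$ blocks $B$ of size $p$ and set
$$X_B:=\frac1{A\sqrt p}\sum_{i\in B}\kappa_t(y_i),\qquad h_B:=\beta(X_B).$$
We claim that $h_B$ is $(d|r)$-representable. For $y\in[-1,1]$ we have
$$\beta\big(\beta(y-1)+\beta(-y-1)+3/2\big)=|y|-1/2.$$
Thus, if $y$ is an input or the sum of two neurons of one layer, two further layers of width two produce two neurons with sum $\theta(y)$. We do this $J$ times for each $i\in B$. One more layer computes $\beta(y_i-t-1)=\max\{y_i-t,0\}-1$, and $h_B$ is a rectified affine function of that layer. We have used $2J+1\leq r$ hidden layers of width at most $2p\leq d$, and all weights lie in $[-1,1]$. This proves the claim.

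Let $e_B:=X_B-h_B$. We have $|z-\beta(z)|\leq z^2/4$ for all $z$, and $\int X_B^4\,d\mu\leq3/A^4$ by independence. Hence $\|e_B\|_2\leq1/(2A^2)$. Denoting means by a bar, we have
$$\sum_BX_B=\sum_B(h_B-\bar h_B)+\sum_B(e_B-\bar e_B).$$
The constants $\bar h_B$ are also $(d|r)$-representable. The terms of the last sum are independent and centered, so its $L^2$-norm is at most $\sqrt m/(2A^2)$. Since $\|f-g\|_2\leq2$, we conclude that
$$\Big|\Big\langle f-g,\sum_BX_B\Big\rangle\Big|\leq2m\,\sigma_{(d|r)}(f,g)+\frac{\sqrt m}{A^2}.$$
Multiplying by $A\sqrt p$ gives \eqref{ramp}.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{main}
There are absolute constants $c,\varepsilon_0>0$ with the following property. For all $q\geq1$, $d\geq2$, $r\geq1$ and $0<\varepsilon\leq\varepsilon_0$, there are integers $n\leq d/\varepsilon^2$ and $L$ such that, for $f=\sign S_L$ and every measurable $g\colon W_n\to[-1,1]$ with $\sigma_{(d|r)}(f,g)\leq\varepsilon$:
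\begin{enumerate}
\item if $g$ has an $(N,k)$-bottleneck, then
$$k+\frac Nr\geq c\,\frac d{\varepsilon^2};$$
\item if $g$ is computed by a network of size $N$ and depth $R$, then
$$N\geq c\,\frac{dr}{\varepsilon^2}\,e^{cr/R}.$$
\end{enumerate}
In particular, the least number of neurons that suffices to approximate every measurable function $W_n\to[-1,1]$, in every dimension $n$, to within $\varepsilon$ in $\sigma_{(d|r)}$ lies between $c\,dr/\varepsilon^2$ and $3dr/\varepsilon^2$.
\end{theorem}

The theorem also restricts the shape of the approximating network. By (1) with $N=0$, the first layer of an affine neural network must have width at least $cd/\varepsilon^2$, and this remains true for arbitrary Borel activation functions. If all its layers have width at most $\Lambda d/\varepsilon^2$, then every layer of index at most $cr/(2\Lambda)$ has width at least $cd/(2\varepsilon^2)$. By (2), a network of size $O(dr/\varepsilon^2)$ has depth $\Omega(r)$.

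Taking the majority of about $1/\varepsilon^2$ independent tests as a target is a standard idea in the theory of boosting, compare \cite{freund}. For fixed $d$ and $\varepsilon$, part (2) is a depth separation of the kind proved in \cite{tel}; what is new is the factor $d/\varepsilon^2$, which holds uniformly in $r$. Lower bounds of at most linear order in the dimension were obtained for other explicit functions in \cite{vrps}, for the size, and in \cite{srv}, for the first layer.

\begin{proof}
Fix an even $\ell\geq2$ with $6/\log\ell\leq10^{-4}$, and put
$$A=200\ell^2,\qquad\varepsilon_1=\frac1{2A^2},\qquad\varepsilon_0=10^{-3}\varepsilon_1,\qquad m=\lfloor(\varepsilon_1/\varepsilon)^2\rfloor\geq10^6.$$
Let $n$ and $L$ be as in Lemma \ref{observer}. Then
\begin{equation}\label{parameters}
\frac{\varepsilon_1^2}{6}\cdot\frac d{\varepsilon^2}\leq n\leq\frac d{\varepsilon^2},\qquad\log L\geq\log\ell+\Big(\frac r2-1\Big)\log2\geq\frac r3.
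\end{equation}
We have $\|S_L\|_2^2=n/2$ and $\|S_L\|_4^4\leq3n^2/4$. By H\"older's inequality,
$$\langle f,S_L\rangle=\|S_L\|_1\geq\frac{\|S_L\|_2^3}{\|S_L\|_4^2}\geq\sqrt{n/6}\geq\frac25\sqrt n.$$
Lemma \ref{observer} gives $|\langle f-g,S_L\rangle|\leq40\ell^2\sqrt n/A=\sqrt n/5$. Therefore
\begin{equation}\label{large}
\frac{\langle g,S_L\rangle^2}{200}\geq2\cdot10^{-4}\,n.
\end{equation}
If $g$ has an $(N,k)$-bottleneck, Theorem \ref{correlation} and the choice of $\ell$ now imply
$$10^{-4}\,n\leq k+\frac{6N}{\log L}\leq k+\frac{18N}r.$$
In view of \eqref{parameters}, this proves the first assertion.

For the second, we use \eqref{large} and the first inequality of Theorem \ref{correlation} with $k=1$. Since $3/\log L+4/\sqrt L\leq10^{-4}$ and $n\geq10^6$, we obtain
$$6\cdot10^{-5}\,n\leq10^{-4}\,n-1\leq\frac{2\log|\mathcal P|}{\log L}+\frac{4N}{\sqrt L}.$$
Hence $N\geq10^{-5}n\sqrt L$ or $\log|\mathcal P|\geq10^{-5}n\log L$. In the first case,
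$$N\geq10^{-5}\,n\,e^{r/6}\geq10^{-5}\,\frac{nr}{12}\,e^{r/12}.$$
In the second case, $\log|\mathcal P|\geq\gamma nr$ with $\gamma=10^{-5}/3$. Putting $u=\gamma r/R$, the two bounds of Lemma \ref{cells} give
$$N\geq\frac{\gamma nr}2\max\Big\{1,\frac{e^{u-1}-1}u\Big\}\geq\frac{\gamma nr}{10}\,e^{u/2}.$$
The last step uses $e^{u/2}\leq5$ if $u\leq3$, and $e^{u-1}-1\geq e^u/5$ and $u\leq e^{u/2}$ if $u\geq3$. In both cases the assertion follows from \eqref{parameters}. The final statement of the theorem follows from this and Lemma \ref{upper}.
\end{proof}

In the remaining cases, $d=1$ or $r=0$, the optimal size of a network is of order $1/\varepsilon^2$, so the assumption $d\geq2$ cannot be dropped. Indeed, a $(1|r)$-representable function is an affine function truncated at two levels. It is thus a single neuron in our general sense, and Lemma \ref{upper} gives size at most $1+1/\varepsilon^2$. Conversely, $\kappa_t(x_i)$ is a sum of two rectified affine functions, one of them constant. Hence \eqref{ramp} holds for $\sigma_{(1|0)}$ with $p=1$ and $J=0$, and the proof above gives $k+N\geq c/\varepsilon^2$.

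We have made no attempt to optimize $c$ and $\varepsilon_0$, and the values obtained here are very small. We also do not know whether the $r+1$ hidden layers in Lemma \ref{upper} can be reduced to $r$, for $r\geq1$, while keeping the width of order $d/\varepsilon^2$.

\end{document}
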